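\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ku}{\mathcal K_1^m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diag}{diag}

\title{Connected level sets and the structure of\\ Blaschke--Santal\'o diagrams of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that, in every dimension, the convex bodies with prescribed volume and prescribed Cheeger constant form a connected set. The same holds for twenty other pairs chosen among the volume, the perimeter, the diameter, the circumradius, the inradius, the minimal width, the Cheeger constant, the first Dirichlet eigenvalue and the torsional rigidity. The Blaschke--Santal\'o diagram of any of these pairs and an \emph{arbitrary} continuous third functional is the region between two continuous graphs. In particular, it is closed and simply connected. The proof combines a necessary and sufficient criterion, stated in terms of local extrema, with a maximum principle under volume-preserving linear maps. We establish this principle, with dimensional constants, for the first eigenvalue of the $p$-Laplacian, $1\le p\le2$.
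\end{abstract}

\section{Introduction and main results}

Let $m\ge2$, and let $K\subset\R^m$ be a convex body with interior $\Omega$. We write $V$, $P$, $D$, $R$, $r$ and $w$ for the volume, the perimeter, the diameter, the circumradius, the inradius and the minimal width. The Cheeger constant of $K$ is
\[
h(K):=\inf\left\{\frac{P(E)}{|E|}:\ E\subset K,\ |E|>0\right\}.
\]
The first Dirichlet eigenvalue of the $p$-Laplacian, $p>1$, and the torsional rigidity are
\[
\Lambda_p(K):=\min_{u\in W^{1,p}_0(\Omega)\setminus\{0\}}\frac{\int|\nabla u|^p}{\int|u|^p},
\qquad
T(K):=\max_{u\in H^1_0(\Omega)\setminus\{0\}}\frac{(\int u)^2}{\int|\nabla u|^2}.
\]
We set $\Lambda_1:=h$. The Dirichlet and Neumann eigenvalues of the Laplacian are denoted by $\lambda_k$ and $\mu_k$, so that $\lambda_1=\Lambda_2$.

The Blaschke--Santal\'o diagram of three such functionals is the set of values taken by two of them when the third one is fixed. It records all the inequalities between them. Some of the planar geometric diagrams proposed by Santal\'o \cite{Santalo} are known explicitly. For spectral quantities, or in higher dimensions, explicit descriptions are rare, and two qualitative questions come first. Is the diagram bounded by two continuous curves? Is every point between these curves attained?

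These questions have been treated one diagram at a time. Ftouhi and Lamboley \cite{FL} answered them for $(P,\lambda_1,V)$ in the plane, using perturbation lemmas and the winding numbers of Minkowski paths. Fattah \cite{Fattah} did so for $(D,h,V)$ in every dimension. He proved that the upper boundary increases when $m=2$, and pointed out that for $m\ge3$ it is not known whether $h$ has local maximizers among convex bodies of given volume. Lucardesi and Zucco \cite{LZ} proved that the diagram of $(\lambda_1,T,V)$ is closed and arcwise connected, but obtained neither its simple connectedness nor the continuity of its boundary; see \cite{BP} for general open sets. The planar diagrams of $(\lambda_1,\lambda_2,V)$ and $(\lambda_1,\mu_1,V)$ were considered in \cite{AH,FH}, and many diagrams involving $h$ in \cite{FMP}. Several published conjectures and problems on the absence of holes are listed in \cite[Remark~4.8]{FMP}. The issue also matters in computations, since a diagram can be recovered from its upper and lower boundaries only if it is known to be vertically convex; see the introduction of \cite{MF}.

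In this paper, we show that a positive answer depends on only two of the three functionals, and we obtain it for most of the classical pairs. The third functional is only assumed to be continuous.

Let $\Ku$ be the space of convex bodies of volume $1$, up to translations. We place the centroid at the origin and use the Hausdorff metric. A continuous function $J:\Ku\to\R$ is called \emph{proper} if $J(K)\to+\infty$ as $D(K)\to+\infty$. Its sublevel sets are then compact. For a continuous function $F:\Ku\to\R$ and $x\ge\min J$, we set
\[
\mathcal D(J,F):=\{(J(K),F(K)):K\in\Ku\},\qquad
f(x):=\min_{\{J=x\}}F,\qquad g(x):=\max_{\{J=x\}}F .
\]
Our first result characterizes the functionals all of whose diagrams have the expected form.

\begin{theorem}[A criterion in terms of local extrema]\label{thm:criterion}
Let $J:\Ku\to\R$ be continuous and proper. The following assertions are equivalent.
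\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The function $J$ has no local maximizer, all its local minimizers are global, and they form a connected set.
\item For every continuous $F:\Ku\to\R$, the functions $f$ and $g$ are continuous and
\[
\mathcal D(J,F)=\{(x,y):\ x\ge\min J,\ f(x)\le y\le g(x)\}.
\]
\end{enumerate}
If they hold, then every level set of $J$ is connected.
\end{theorem}

Here and below, local extrema are not required to be strict. If $\Phi$ is one of the functionals introduced above, we denote by $\widehat\Phi(K)$ the radius of the ball on which $\Phi$ takes the value $\Phi(K)$. We consider the following pairs $(\Phi,\Psi)$:
\begin{equation}\label{eq:pairs}
\begin{gathered}
\Phi\in\{D,R,P,V\},\quad \Psi\in\{V,r,h,\lambda_1,T\},\quad\Phi\ne\Psi;\\
(D,w),\quad(R,w);\qquad (V,\Lambda_p)\ \text{ with }1<p<2.
\end{gathered}
\end{equation}
By classical inequalities, the scale-invariant ratio $\widehat\Phi/\widehat\Psi$ is at least $1$ for each of them. Equality holds only for balls, except for the pair $(D,w)$, where it holds exactly for bodies of constant width. The following theorem is our main result.

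\begin{theorem}[The structure of the diagrams of convex bodies]\label{thm:main}
Let $m\ge2$, let $(\Phi,\Psi)$ be one of the pairs \eqref{eq:pairs}, and set $J:=\widehat\Phi/\widehat\Psi$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The convex bodies with prescribed values of $\Phi$ and $\Psi$ form a connected set.
\item For every continuous $F:\Ku\to\R$, the functions $f$ and $g$ are continuous on $[1,+\infty)$, and
\[
\mathcal D(J,F)=\{(x,y):\ x\ge1,\ f(x)\le y\le g(x)\}.
\]
In particular, this diagram is closed, vertically convex and simply connected.
\item If $F$ is the ratio associated with one of the pairs \eqref{eq:pairs} other than $(D,w)$, then $f$ and $g$ are strictly increasing, and the diagram is also horizontally convex.
\end{enumerate}
\end{theorem}

To recover the usual form of a diagram, let $\Theta$ be any continuous translation-invariant functional on convex bodies, and let $F(K)$ be its value on the dilate of $K$ for which $\Psi=1$. The set $\{(\Phi,\Theta):\Psi=1\}$ is obtained from $\mathcal D(J,F)$ by a monotone change of the abscissa. The same applies to $\{(\Psi,\Theta):\Phi=1\}$.

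Thus Theorem~\ref{thm:main} covers, in every dimension and for every $k$, the diagrams of $(\lambda_1,\lambda_k,V)$, $(\lambda_1,\mu_k,V)$, $(h,\lambda_k,V)$, $(T,\lambda_k,V)$ and $(\lambda_1,\lambda_k,P)$. It covers $73$ of the $84$ triplets formed from $V,P,D,R,r,w,h,\lambda_1,T$. The exceptions are $(D,R,P)$ and the ten triplets taken from $r,w,h,\lambda_1,T$. The triplet $(D,h,V)$ gives assertions (i)--(iv) of \cite[Theorem~1.2]{Fattah}, with no restriction on the dimension.

The difficult part of condition (a) is the absence of local maximizers, because a nonsmooth convex body has few convex perturbations. We use only linear ones. Fix an orthonormal basis $(E_i)$ of the space of traceless symmetric $m\times m$ matrices, for the scalar product $\tr(EE')$. Let $\mathcal A$ be the finite family formed by the matrices $\pm\sqrt{m(m+2)}\,E_i$.

\begin{theorem}[A maximum principle under linear maps]\label{thm:linear}
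There is $t_m>0$, depending only on $m$, such that for every convex body $K\subset\R^m$, every $p\in[1,2]$ and every $t\in(0,t_m]$,
\[
\max_{A\in\mathcal A}\Lambda_p(e^{tA}K)\ \ge\ \Bigl(1+\frac{t^2}{m}\Bigr)\Lambda_p(K).
\]
\end{theorem}

The closest earlier result is due to Faifman and Polterovich \cite{FP}. They prove that $t\mapsto\lambda_1(e^{tA}K)$ is log-convex for every symmetric $A$, and strictly so when $A$ is not scalar. They also prove log-convexity for $1/r$ and for the planar Cheeger constant. The absence of local maximizers of $h$ in the plane was obtained by Ftouhi \cite{Ftouhi}. Both planar arguments rely on the description of Cheeger sets in \cite{KLR}. Log-convexity of $h$ for $m\ge3$ and of $\Lambda_p$ for $p\ne2$ are Conjecture~2.20 and Question~2.17 of \cite{FP}. We do not settle them: our estimate comes from an average over the directions $A$, and this is all that Theorem~\ref{thm:main} requires.

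Section~\ref{sec:criterion} contains the proof of Theorem~\ref{thm:criterion}. Section~\ref{sec:lemmas} collects the tools on symmetrization, averages and infimal convolutions. Theorem~\ref{thm:linear} is proved in Section~\ref{sec:linear}, and Theorem~\ref{thm:main} in Section~\ref{sec:main}.

\section{Proof of Theorem \ref{thm:criterion}: the topological criterion}\label{sec:criterion}

\begin{proof}
Let $B$ be the ball of volume $1$, and set $d_0:=D(B)$.

\medskip\noindent\textbf{Step 1. Paths in $\Ku$.}
For $K,L\in\Ku$ and $t\in[0,1]$, let $[K,L]_t\in\Ku$ be the body homothetic to $(1-t)K+tL$. It depends continuously on $(K,L,t)$, and $[K,K]_t=K$. Hence $\Ku$ is contractible. Moreover, the path from $K$ to $L$ stays in any given neighborhood of $K$ once $L$ is close enough to $K$.

The Brunn--Minkowski and isodiametric inequalities give $D([K,B]_t)\le D(K)$. The set $\mathcal Y:=\{K\in\Ku:D(K)\le md_0\}$ is therefore connected. It is compact by Blaschke's selection theorem.

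\medskip\noindent\textbf{Step 2. Connectedness at infinity.}
We claim that, for every $c$, the set $\{J>c\}$ contains a connected set whose complement in $\Ku$ is relatively compact.

By John's theorem, every $K\in\Ku$ can be written as $SL$ with $S\in SL(m)$ and $L\in\mathcal Y$. Let $r_0>0$ be the minimum of the inradius on $\mathcal Y$. Then
\[
2r_0\|S\|\le D(SL)\le md_0\|S\|\qquad\text{for all }S\in SL(m),\ L\in\mathcal Y .
\]
For $\rho>1$, the set $G_\rho:=\{S\in SL(m):\|S\|\ge\rho\}$ is connected. Indeed, its elements are the products $O\diag(e^{s_1},\dots,e^{s_m})O'$, where $O,O'\in SO(m)$ and $s$ ranges over the convex set defined by $s_1\ge\dots\ge s_m$, $\sum s_i=0$ and $s_1\ge\log\rho$. Thus $G_\rho\mathcal Y$ is connected, and
\[
\{D\ge md_0\rho\}\subset G_\rho\mathcal Y\subset\{D\ge2r_0\rho\}.
\]
Since $J$ is proper, the claim follows by taking $\rho$ large.

\medskip\noindent\textbf{Step 3. Sublevel and superlevel sets.}
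From now until Step 6, we assume (a). Let $c\ge\min J$.

Suppose that $\{J\le c\}$ is the disjoint union of two nonempty closed sets $Z_0$ and $Z_1$. They are compact. A minimizer of $J$ on $Z_i$ is a local minimizer on $\Ku$, since every nearby body either lies in $Z_i$ or satisfies $J>c$. The connected set of minimizers then meets both $Z_0$ and $Z_1$, which is impossible.

Suppose now that $\{J\ge c\}$ splits in the same way. The connected set of Step~2 lies in one of the two parts, so the other part is compact. A maximizer of $J$ on that part is a local maximizer on $\Ku$, which contradicts (a). Hence $\{J\le c\}$ and $\{J\ge c\}$ are both connected.

\medskip\noindent\textbf{Step 4. Level sets.}
We use the classical argument for unicoherence by maps into the circle; see \cite{Eilenberg}. If $\{J=c\}$ is disconnected, there is a continuous function $\varphi:\Ku\to[0,1]$ with $\varphi(\{J=c\})=\{0,1\}$. The map equal to $e^{i\pi\varphi}$ on $\{J\le c\}$ and to $e^{-i\pi\varphi}$ on $\{J\ge c\}$ is well defined and continuous. Since $\Ku$ is contractible, it equals $e^{i\pi\psi}$ for a continuous real function $\psi$.

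By Step 3, $\psi-\varphi$ is constant on $\{J\le c\}$ and $\psi+\varphi$ is constant on $\{J\ge c\}$. So $\varphi$ is constant on $\{J=c\}$, a contradiction. Thus $\{J=c\}$ is connected. It is also compact and nonempty, so its image under $F$ is $[f(c),g(c)]$.

\medskip\noindent\textbf{Step 5. Continuity of the boundary.}
By compactness of the sublevel sets, $f$ is lower semicontinuous. Choose $K$ with $J(K)=x$ and $F(K)=f(x)$, and let $U:=\{F<f(x)+\varepsilon\}$. There are bodies arbitrarily close to $K$ with $J>x$. If $x>\min J$, there are also such bodies with $J<x$. By Step 1, they are joined to $K$ by paths in $U$. Hence $J(U)$ is a neighborhood of $x$ in $[\min J,+\infty)$, on which $f<f(x)+\varepsilon$. So $f$ is continuous. Replacing $F$ by $-F$ gives the continuity of $g$, and (b) is proved.

\medskip\noindent\textbf{Step 6. The converse.}
Assume (b). Every level set is connected, for otherwise $F=\varphi$, with $\varphi$ as in Step 4, would contradict (b). Given $K\in\Ku$, let $F$ be the distance to $K$, so that $f(J(K))=0$. If $K$ is a local maximizer, then $f$ is bounded away from $0$ to the right of $J(K)$. If $K$ is a local minimizer with $J(K)>\min J$, the same holds to the left. In both cases $f$ is discontinuous. This proves (a).
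\end{proof}

\section{Notations and important lemmas}\label{sec:lemmas}

\subsection{Convex bodies and eigenfunctions}

We denote the unit ball by $B_1$, and refer to \cite{Schneider} for convex geometry. The functionals in \eqref{eq:pairs} are monotone under inclusion, homogeneous and translation-invariant. They are therefore continuous on convex bodies. We use the following known facts, in which $K$ is a convex body with interior $\Omega$.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F:cheeger} The infimum defining $h(K)$ is attained by a unique set, up to null sets. This set, the Cheeger set of $K$, is a convex body \cite{AC}.
\item\label{F:limit} One has $\Lambda_p(K)\ge(h(K)/p)^p$, and $\Lambda_p(K)\to h(K)$ as $p\to1$ \cite{KF}.
\item\label{F:concave} For $p>1$, the positive extremal function $u$ for $\Lambda_p(K)$ is continuous on $K$, vanishes on $\partial K$, belongs to $C^1(\Omega)$, and is smooth where $\nabla u\ne0$; see \cite{Tolksdorf} for the $C^1$ regularity. Moreover, $-\log u$ is convex. The same holds for the extremal function for $T(K)$.
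\end{enumerate}
The convexity in \ref{F:concave} is proved in \cite{Sakaguchi} for smooth convex domains. It passes to all convex bodies by approximation, since the normalized extremal functions converge in $L^p$.

\begin{lemma}\label{lem:proper}
For every pair \eqref{eq:pairs}, the ratio $\widehat\Phi/\widehat\Psi$ is proper on $\Ku$.
\end{lemma}

\begin{proof}
Let $D\to\infty$ with $V=1$. Since $V\ge c_mr^{m-1}D$, we have $r\to0$. John's theorem gives $w\le2mr$. The inequality $V\le rP$, applied to $K$ and to its Cheeger set, gives $P\ge1/r$ and $h\ge1/r$. Then $\Lambda_p\to\infty$ by \ref{F:limit}, and $T\le V/\lambda_1\to0$. So $\widehat\Phi\to\infty$ unless $\Phi=V$, and $\widehat\Psi\to0$ unless $\Psi=V$.
\end{proof}

\subsection{Continuous Steiner symmetrization}

Fix a unit vector $e$. Let $E$ be a closed convex set with nonempty interior, contained in a slab orthogonal to $e$, and let $E'$ be its projection onto $e^\perp$. We write
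\[
E=\{x'+ye:\ x'\in E',\ -y_-(x')\le y\le y_+(x')\},
\]
where $y_\pm$ are concave. For $t\in[0,1]$, let $E_t$ be the closed convex set defined in the same way by
\[
y_\pm^t:=(1-t/2)\,y_\pm+(t/2)\,y_\mp .
\]
Each chord parallel to $e$ is translated along its line. The operation preserves volume and inclusions, and $E_t+\varepsilon B_1\subset(E+\varepsilon B_1)_t$. For a convex body $K$, one has $K_t\to K$ as $t\to0$.

The next lemma is essentially known; see \cite{Brock}, \cite{FL} and \cite[Section~3]{Fattah}. We include a proof because we need strict inequalities for nonsmooth bodies.

\begin{lemma}\label{lem:steiner}
Let $K$ be a convex body. The following inequalities hold for all $t\in(0,1]$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $e$ and every $\Phi\in\{D,R,P,V\}$, one has $\Phi(K_t)\le\Phi(K)$.
\item If $K$ has no hyperplane of symmetry orthogonal to $e$, then $P(K_t)<P(K)$, $T(K_t)>T(K)$ and $\Lambda_p(K_t)<\Lambda_p(K)$ for $p>1$. Such a direction $e$ exists unless $K$ is a ball.
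\item If $K$ is not a ball, then $h(K_t)<h(K)$ for a suitable $e$ independent of $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $K^*$ is the reflection of $K$ in $e^\perp$, then $K_t\subset(1-t/2)K+(t/2)K^*$. This proves (i) for $D$ and $R$. Up to a lateral term independent of $t$, the perimeter of $K_t$ is
\[
\sum_\pm\int_{K'}\sqrt{1+|\nabla y^t_\pm|^2}.
\]
By strict convexity, $P(K_t)\le P(K)$, with equality only if $y_+-y_-$ is constant, that is, only if $K$ has a hyperplane of symmetry orthogonal to $e$. Every hyperplane of symmetry contains the centroid, so a body that has one in every direction is a ball.

Next, let $u=e^{-v}$ be the extremal function for $\Lambda_p(K)$, or for $T(K)$ with $p=2$. By \ref{F:concave}, the epigraph $E:=\{(x,s):v(x)\le s\}$ is closed and convex in $\R^{m+1}$. The horizontal sections of $E_t$ are the compact sets $\{v\le s\}_t$, and each lies in the interior of the higher ones. Thus $\partial E_t$ is the graph of a convex function $v_t$, defined on an open subset of $K_t$ and with compact sublevel sets. Extend $u_t:=e^{-v_t}$ by zero. It is equimeasurable with $u$, and $(u_t-\varepsilon)_+$ is Lipschitz with compact support in the interior of $K_t$.

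Let $(n_x,n_s)$ be the unit normal to $\partial E_t$; note that $n_s\ne0$. Writing the points of $E'$ as $(x',s)$, we obtain from the area formula
\[
\int|\nabla u_t|^p=\int_{\partial E_t}e^{-ps}|n_x|^p|n_s|^{1-p}\,d\mathcal H^m
=\sum_\pm\int_{E'}e^{-ps}G(\nabla_{x'}y^t_\pm,\partial_sy^t_\pm)\,dx'ds+C_0,
\]
where $G(\eta,\tau):=(1+|\eta|^2)^{p/2}\tau^{1-p}$. The term $C_0$ comes from the chords above $\partial E'$ and does not depend on $t$.

The function $(\rho,\tau)\mapsto\rho^p\tau^{1-p}$ is convex on $(0,\infty)^2$, strictly increasing in $\rho$ and strictly convex in $\tau$. Hence $G$ is strictly convex on $\{\tau>0\}$. It follows that $\int|\nabla u_t|^p<\int|\nabla u|^p$, unless $E$, and therefore $K$, has a hyperplane of symmetry orthogonal to $e$. Using $u_t$ as a test function proves (ii).

Finally, let $C$ be the Cheeger set of $K$. Suppose that $C$ is a ball of radius $\rho$ and that $x\in K\setminus C$. The convex hull of $C\cup\{x\}$ also satisfies $P/V=m/\rho$, which contradicts \ref{F:cheeger}. So if $K$ is not a ball, neither is $C$. Applying (ii) to $C$, we get $h(K_t)\le P(C_t)/|C_t|<h(K)$.
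\end{proof}

\subsection{Averages over linear maps}

We write $\E$ for the arithmetic mean over a finite family, which is $\mathcal A$ unless stated otherwise. Odd functions of $A$ have mean zero. The mean of a quadratic function of $A$ does not depend on the basis $(E_i)$. Since this basis has $(m-1)(m+2)/2$ elements, Parseval's identity gives, for symmetric matrices $M$ and $M'$,
\begin{equation}\label{eq:cov}
\E\bigl[\tr(AM)\tr(AM')\bigr]=\frac{2m}{m-1}\Bigl(\tr(MM')-\frac{\tr M\,\tr M'}m\Bigr).
\end{equation}
Given a unit vector $\nu$, we write matrices in blocks with respect to $\R^m=\nu^\perp\oplus\R\nu$:
\begin{equation}\label{eq:blocks}
A=\begin{pmatrix}A'&b\\ b^{\top}&c\end{pmatrix},\qquad \tr A'=-c.
\end{equation}
From \eqref{eq:cov} and $\tr A^2=m(m+2)$, we obtain
\begin{equation}\label{eq:moments}
\E c^2=2,\qquad \E|b|^2=m,\qquad \E\tr(A'^2)=m^2-2 .
\end{equation}
Since $\log|e^{tA}\nu|=tc+t^2|b|^2+O(t^3)$, it follows that, uniformly in $\nu$ and in $k\in[-1,1]$,
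\begin{equation}\label{eq:powers}
\E\log|e^{tA}\nu|=mt^2+O(t^3),\qquad \E|e^{tA}\nu|^k=1+k(m+k)t^2+O(t^3).
\end{equation}

\subsection{Infimal convolutions}

Infimal convolutions of logarithms of eigenfunctions were used to prove Brunn--Minkowski inequalities in \cite{Colesanti,CCS}. Here the domain is fixed and the operators vary. To compare them, we leave some matrices free, in the spirit of \cite{IL}.

\begin{lemma}\label{lem:infconv}
Let $(v_j)$ be a finite family of convex functions in $C^1(\Omega)$ with compact sublevel sets, each $v_j$ being $C^2$ on $\{\nabla v_j\ne0\}$. For $x\in\Omega$, set
\[
v(x):=\min\{\E v_j(x_j):\ x_j\in\Omega,\ \E x_j=x\}.
\]
Then $v$ is convex, belongs to $C^1(\Omega)$, has compact sublevel sets, and is locally $C^{1,1}$ on $\{\nabla v\ne0\}$. Optimal points satisfy $\nabla v_j(x_j)=\nabla v(x)$. If $\nabla v(x)\ne0$ and $v$ is twice differentiable at $x$, then, for all $m\times m$ matrices $L_j$,
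\begin{equation}\label{eq:hessian}
(\E L_j)^{\top}\nabla^2v(x)\,(\E L_j)\le\E\bigl[L_j^{\top}\nabla^2v_j(x_j)L_j\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The $v_j$ are bounded below, so an upper bound on $\E v_j(x_j)$ confines all the $x_j$ to a compact subset of $\Omega$. Hence the minimum is attained and $v$ has compact sublevel sets. Its convexity is clear. At optimal points, the gradients $\nabla v_j(x_j)$ have a common value $\xi$, and for small vectors $\eta_j$,
\begin{equation}\label{eq:touch}
v(x+\E\eta_j)\le\E v_j(x_j+\eta_j).
\end{equation}
Taking all the $\eta_j$ equal shows that the convex function $v$ is differentiable at $x$, with gradient $\xi$. Thus $v\in C^1(\Omega)$.

When $x$ ranges over a compact subset of $\{\nabla v\ne0\}$, each $x_j$ stays in a compact subset of $\{\nabla v_j\ne0\}$. Then \eqref{eq:touch} gives $0\le v(x+\eta)-v(x)-\xi\cdot\eta\le C|\eta|^2$ for small $\eta$, uniformly in $x$. This is the $C^{1,1}$ bound. Finally, \eqref{eq:hessian} follows by taking $\eta_j=L_j\eta$ in \eqref{eq:touch} and expanding to second order.
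\end{proof}

\begin{lemma}\label{lem:test}
Let $v$ be as in Lemma~\ref{lem:infconv}, and let $p>1$ and $\gamma,\Gamma>0$. Let $\zeta:\R^m\to\R^m$ be continuous, $C^1$ away from the origin, with $\zeta(0)=0$, and let $\theta:\R^m\to[0,\infty)$ be continuous. Assume that
\[
\dive\zeta(\nabla v)\le\Gamma+\theta(\nabla v)\quad\text{a.e. on }\{\nabla v\ne0\},
\]
and that $p\,\zeta(\xi)\cdot\xi-\theta(\xi)\ge\gamma|\xi|^p$ for all $\xi$. Then $\gamma\Lambda_p(K)\le\Gamma$.
\end{lemma}

\begin{proof}
Let $\min v<s_0<s$ and $U:=\{s_0<v<s\}$. By convexity, $\nabla v\ne0$ on $\overline U$, so $\zeta(\nabla v)$ is Lipschitz there. We multiply the differential inequality by $e^{-pv}-e^{-ps}$ and integrate by parts:
\[
p\int_Ue^{-pv}\zeta(\nabla v)\cdot\nabla v\le\int_Ue^{-pv}\bigl(\Gamma+\theta(\nabla v)\bigr)+e^{-ps_0}P(K)\max_{\{v=s_0\}}|\zeta(\nabla v)|.
\]
The last term tends to $0$ as $s_0\to\min v$. With $u:=e^{-v}$, we deduce that
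\[
\gamma\Lambda_p(K)\int_\Omega(u-e^{-s})_+^p\le\gamma\int_{\{v<s\}}|\nabla u|^p\le\Gamma\int_\Omega u^p .
\]
It remains to let $s\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}: the maximum principle}\label{sec:linear}

Let $p>1$ and $\delta:=p-1$. For a unit vector $q$, set $a(q):=I+(p-2)qq^{\top}$. Let $\sigma$ be a symmetric positive definite matrix, and let $u$ be the positive extremal function for $\Lambda_p(\sigma^{-1}K)$. Then $\tilde v:=-\log u$ solves $\Delta_p\tilde v=\Lambda_p(\sigma^{-1}K)+\delta|\nabla\tilde v|^p$. The function $v_\sigma(x):=\tilde v(\sigma^{-1}x)$ is defined on $\Omega$ and, by \ref{F:concave}, satisfies the hypotheses of Lemma~\ref{lem:infconv}. Where $\xi:=\nabla v_\sigma\ne0$, its equation reads
\begin{equation}\label{eq:pde}
\tr\bigl(\sigma a(q)\sigma\,\nabla^2v_\sigma\bigr)=\Lambda_p(\sigma^{-1}K)\,|\sigma\xi|^{2-p}+\delta|\sigma\xi|^2,\qquad q:=\frac{\sigma\xi}{|\sigma\xi|}.
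\end{equation}

We first illustrate the method with a short proof of the midpoint form of the inequality in \cite[Theorem~1.1]{FP}, which is obtained there by probabilistic arguments.

\begin{lemma}[Faifman--Polterovich]\label{lem:FP}
For every convex body $K$ and every symmetric matrix $S$, one has $\lambda_1(K)^2\le\lambda_1(e^SK)\,\lambda_1(e^{-S}K)$.
\end{lemma}

\begin{proof}
Take $p=2$, and apply Lemma~\ref{lem:infconv} to the two functions $v_\sigma$, $\sigma=e^{\pm S}$, with $L_\pm=e^{\pm S}$. By \eqref{eq:hessian} and \eqref{eq:pde}, almost everywhere on $\{\nabla v\ne0\}$,
\[
\dive\bigl(\cosh^2(S)\nabla v\bigr)\le\Gamma+\cosh(2S)\nabla v\cdot\nabla v,\qquad\Gamma:=\tfrac12\bigl(\lambda_1(e^SK)+\lambda_1(e^{-S}K)\bigr).
\]
Since $2\cosh^2(S)-\cosh(2S)=I$, Lemma~\ref{lem:test} gives $\lambda_1(K)\le\Gamma$. We conclude by replacing $S$ with $S+sI$ and minimizing over $s\in\R$.
\end{proof}

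When $p\ne2$, the coefficients in \eqref{eq:pde} depend on the direction of the gradient, and they degenerate as $p\to1$. The next proposition is the main estimate of the paper.

\begin{proposition}\label{prop:key}
There are $C,t_0>0$, depending only on $m$, such that for every convex body $K$, every $p\in[1,2]$ and every $t\in(0,t_0]$,
\begin{equation}\label{eq:key}
\Bigl(1+\Bigl(1-m+\frac p{m-1}\Bigr)t^2-Ct^3\Bigr)\Lambda_p(K)\le\max_{|\nu|=1}\E\,\frac{\Lambda_p(e^{-tA}K)}{|e^{tA}\nu|}.
\end{equation}
\end{proposition}

\begin{proof}
By \ref{F:limit}, it is enough to treat $p\in(1,2]$ with constants independent of $p$. All the error terms below are uniform in $\delta\in(0,1]$ and in the unit vector $\nu$. We write $\sigma:=e^{tA}$ and use the blocks \eqref{eq:blocks}, in which $a:=a(\nu)=\diag(I,\delta)$.

\medskip\noindent\textbf{Step 1. Choice of the matrices.}
Let $q:=\sigma\nu/|\sigma\nu|$, and let $Q$ be the rotation in the plane of $\nu$ and $q$ that sends $\nu$ to $q$. Thus $Q=\exp(\omega\nu^{\top}-\nu\omega^{\top})$, where $\omega\perp\nu$ is a smooth function of $(tA,\nu)$ and $\omega=tb+O(t^2)$. We define
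\[
L_A:=|\sigma\nu|^{k}\,\sigma Q\,e^{tY},\qquad k:=\frac\delta2-1,\qquad Y:=\frac12\begin{pmatrix}0&-b\\ \delta b^{\top}&0\end{pmatrix}.
\]
The matrix $Ya$ is antisymmetric, so $e^{tY}a\,e^{tY^{\top}}=a$. Also $QaQ^{\top}=a(q)$. Hence
\begin{equation}\label{eq:factor}
L_A\,a\,L_A^{\top}=|\sigma\nu|^{p-3}\,\sigma a(q)\sigma .
\end{equation}

\medskip\noindent\textbf{Step 2. The mean of these matrices.}
Multiplying the exponential series, we find
\[
\sigma Q=I+t\begin{pmatrix}A'&2b\\0&c\end{pmatrix}+t^2\begin{pmatrix}\frac12A'^2-bb^{\top}&*\\ *&|b|^2+\frac12c^2\end{pmatrix}+O(t^3).
\]
Moreover,
\[
\tfrac12Y^2=-\tfrac\delta8\diag(bb^{\top},|b|^2),\qquad
|\sigma\nu|^k=1+tkc+t^2\bigl(k|b|^2+\tfrac12k^2c^2\bigr)+O(t^3).
\]
The two diagonal blocks of the coefficient of $t^2$ in $L_A$ are therefore
\[
\tfrac12A'^2+\bigl(\tfrac78\delta-1\bigr)bb^{\top}+kcA'+\bigl(k|b|^2+\tfrac12k^2c^2\bigr)I
\]
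and
\[
\bigl(1+k-\tfrac\delta8\bigr)|b|^2+\tfrac12(1+k)^2c^2 .
\]
This coefficient is quadratic in $A$, and it is equivariant under the orthogonal maps that fix $\nu$. Its mean commutes with all these maps, so it has the form $\frac12\diag(\alpha I,\beta)$. The coefficient of $t$ has mean zero. Thus
\begin{equation}\label{eq:mean}
\overline L:=\E L_A=I+\frac{t^2}2\diag(\alpha I,\beta)+O(t^3).
\end{equation}
Taking traces and using \eqref{eq:moments}, we obtain
\begin{align*}
\alpha&=\frac{m^2-2+(\frac74\delta-2)m-4k}{m-1}+2km+2k^2
=(\delta-1)m+1-\frac\delta4+\frac{\delta^2}2+\frac{1-\delta/4}{m-1},\\
\beta&=\frac34\delta m+\frac{\delta^2}2 .
\end{align*}
We compare these numbers with $\tau:=(\delta-1)m+1-\delta+\delta^2$, which is chosen so that
\begin{equation}\label{eq:tau}
p\tau=1-m+\delta^2(m+\delta).
\end{equation}
Since $0<\delta\le1$ and $m\ge2$,
\begin{equation}\label{eq:margin}
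\begin{aligned}
\alpha-\tau&=\frac1{m-1}+\frac{\delta(1-\delta)}2+\frac\delta4\Bigl(1-\frac1{m-1}\Bigr)\ge\frac1{m-1},\\
\beta-\tau&=1+\frac{\delta(1-\delta)}2+(m-2)\Bigl(1-\frac\delta4\Bigr)\ge\frac1{m-1}.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3. Uniformity as $p\to1$.}
We have $\nu^{\top}\sigma Q=|\sigma\nu|\,\nu^{\top}$, and $\nu^{\top}Y=0$ when $\delta=0$. So the lower left block of $L_A$ vanishes identically when $\delta=0$. Since $L_A$ is smooth in $(t,\delta,\nu)$ up to $\delta=0$, the lower left block of the remainder in \eqref{eq:mean} is $O(\delta t^3)$.

Passing from $\overline L$ to $a^{-1/2}\overline La^{1/2}$ multiplies this block by $\delta^{-1/2}$ and the upper right block by $\delta^{1/2}$. The diagonal blocks do not change. Hence \eqref{eq:mean} also holds for $a^{-1/2}\overline La^{1/2}$, with a uniform remainder. By \eqref{eq:margin}, there is $C_1=C_1(m)$ such that, for every $\nu$,
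\begin{equation}\label{eq:gain}
\overline L\,a\,\overline L^{\top}\ge\kappa\,a,\qquad\kappa:=1+\Bigl(\tau+\frac1{m-1}\Bigr)t^2-C_1t^3 .
\end{equation}

\medskip\noindent\textbf{Step 4. Conclusion.}
Let $v$ be given by Lemma~\ref{lem:infconv} for the family $v_\sigma$, $\sigma=e^{tA}$, $A\in\mathcal A$. Let $x$ be a point where $\xi:=\nabla v(x)\ne0$ and $v$ is twice differentiable. Let $x_A$ be corresponding optimal points, and take $\nu:=\xi/|\xi|$ in the previous steps. We use \eqref{eq:gain} together with $\nabla^2v\ge0$, then \eqref{eq:hessian}, and finally \eqref{eq:factor} and \eqref{eq:pde}:
\begin{align*}
\kappa\,\Delta_pv(x)&=\kappa|\xi|^{p-2}\tr\bigl(a\nabla^2v(x)\bigr)
\le|\xi|^{p-2}\tr\bigl(\overline La\overline L^{\top}\nabla^2v(x)\bigr)\\
&\le|\xi|^{p-2}\,\E\tr\bigl(L_AaL_A^{\top}\nabla^2v_\sigma(x_A)\bigr)
=\E\,\frac{\Lambda_p(\sigma^{-1}K)}{|\sigma\nu|}+\delta|\xi|^p\,\E|\sigma\nu|^\delta .
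\end{align*}
Let $\Gamma$ be the right-hand side of \eqref{eq:key}. By \eqref{eq:powers}, Lemma~\ref{lem:test} applies with
\[
\zeta(\xi)=\kappa|\xi|^{p-2}\xi,\qquad\theta(\xi)=\delta\bigl(1+\delta(m+\delta)t^2+C_2t^3\bigr)|\xi|^p,
\]
where $C_2=C_2(m)$. By \eqref{eq:tau}, we can take
\[
\gamma=1+\Bigl(1-m+\frac p{m-1}\Bigr)t^2-(2C_1+C_2)t^3,
\]
which is positive for small $t$. This proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By \eqref{eq:powers} with $k=-1$, and since $\mathcal A=-\mathcal A$, the right-hand side of \eqref{eq:key} is at most $\bigl(1+(1-m)t^2+O(t^3)\bigr)\max_A\Lambda_p(e^{tA}K)$. Therefore
\[
\max_{A\in\mathcal A}\Lambda_p(e^{tA}K)\ge\Bigl(1+\frac p{m-1}t^2-C't^3\Bigr)\Lambda_p(K),
\]
with $C'$ depending only on $m$. As $p/(m-1)\ge1/(m-1)>1/m$, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}: the structure of the diagrams}\label{sec:main}

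Let $J=\widehat\Phi/\widehat\Psi$, where $(\Phi,\Psi)$ is one of the pairs \eqref{eq:pairs}. By Lemma~\ref{lem:proper}, $J$ is proper. We check condition (a) of Theorem~\ref{thm:criterion}.

\subsection{Absence of local maximizers}

For a positive functional $\Theta$, we set
\[
\mathcal L\Theta(K):=\liminf_{t\to0^+}\frac1{t^2}\,\E\log\frac{\Theta(e^{-tA}K)}{\Theta(K)} .
\]
If $K$ is a local maximizer of $\Theta$ on $\Ku$, then $\mathcal L\Theta(K)\le0$. Lower bounds for $\mathcal L$ add up when functionals are multiplied, and $\mathcal L(\Theta^s)=s\,\mathcal L\Theta$ for $s>0$.

\begin{proposition}\label{prop:L}
At every convex body $K$, the following inequalities hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\mathcal L\Theta\ge m$ for $\Theta\in\{D,R,P,1/r,1/w\}$.
\item $\mathcal L\lambda_1\ge0$ and $\mathcal L(1/T)>0$.
\item $\mathcal Lh>-m/(m-1)$.
\end{enumerate}
\end{proposition}

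\begin{proof}
We write $\sigma=e^{tA}$, so that $\det\sigma=1$.\medskip\noindent(i) By Jensen's inequality and \eqref{eq:powers}, it is enough to find a probability measure $\mu$ on the unit sphere and a sign such that, for all $\sigma$,
\[
\Theta(\sigma^{-1}K)\ge\Theta(K)\int|\sigma^{\pm1}\nu|\,d\mu(\nu).
\]

$\bullet$ For $D$, take the Dirac mass at the direction of a diameter. For $1/w$, take the Dirac mass at a direction $\nu$ of minimal width. Indeed, the width of $\sigma^{-1}K$ in the direction of $\sigma\nu$ is $w(K)/|\sigma\nu|$.

$\bullet$ For $P$, use $P(\sigma^{-1}K)=\int_{\partial K}|\sigma\nu|\,d\mathcal H^{m-1}$, where $\nu$ is the outer normal.

$\bullet$ For $R$, center the circumscribed ball at the origin. The origin lies in the convex hull of the contact points. So there is a probability measure $\mu$ with $\int\nu\,d\mu=0$ and $R(K)\nu\in K$ on its support. If $\sigma^{-1}K\subset y+\rho B_1$, then
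\[
\rho^2\ge\int|R(K)\sigma^{-1}\nu-y|^2d\mu\ge R(K)^2\Bigl(\int|\sigma^{-1}\nu|\,d\mu\Bigr)^2 .
\]

$\bullet$ For $1/r$, center a largest inscribed ball at the origin. Again there is a probability measure $\mu$ with $\int\nu\,d\mu=0$, carried by the normals at the contact points. If $y+\rho B_1\subset\sigma^{-1}K$, then $\sigma y\cdot\nu+\rho|\sigma\nu|\le r(K)$ on the support of $\mu$. Hence $\rho\int|\sigma\nu|\,d\mu\le r(K)$.

\medskip\noindent(ii) The first inequality follows from Lemma~\ref{lem:FP}. For the second one, let $u\in H^1_0(\Omega)$ solve $-\Delta u=1$, so that $\int u=\int|\nabla u|^2=T(K)$. Functions in $H^1_0(\Omega)$ are extended by zero. We have
\[
T(\sigma^{-1}K)=\max_{\varphi\in H^1_0(\Omega)}\int\bigl(2\varphi-|\sigma\nabla\varphi|^2\bigr).
\]
For $\varphi=u+t\psi$, the integral equals
\[
T(K)-2t\int A\nabla u\cdot\nabla u-t^2\int\bigl(2|A\nabla u|^2+4A\nabla u\cdot\nabla\psi+|\nabla\psi|^2\bigr)+O(t^3)\bigl(1+\|\nabla\psi\|_2^2\bigr).
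\]
Let $\nabla\psi_A$ be the orthogonal projection of $A\nabla u$ onto $\nabla H^1_0(\Omega)$ in $L^2(\R^m;\R^m)$. Maximizing over $\psi$, averaging, and using \eqref{eq:moments}, we get
\begin{equation}\label{eq:torsion}
\E\,T(\sigma^{-1}K)=T(K)+t^2\bigl(4\,\E\|\nabla\psi_A\|_2^2-2(m+2)T(K)\bigr)+O(t^3).
\end{equation}

Let $X_A$ be the projection of $A\nabla u$ onto the larger space $\overline{\nabla C_c^\infty(\R^m)}$. Plancherel's theorem and $\E c^2=2$ give
\[
\E\|X_A\|_2^2=\E\int_{\R^m}\frac{(A\xi\cdot\xi)^2}{|\xi|^2}\,|\mathcal Fu(\xi)|^2\,d\xi=2T(K),
\]
where $\mathcal F$ is the unitary Fourier transform. Suppose that $X_A=\nabla\psi_A$. Then the compactly supported field $A\nabla u-\nabla\psi_A$ is divergence-free in $\R^m$. Testing it against the gradient field $x\mapsto Ax$ gives
\[
0=-\tr(A^2)\int u+\tr A\int\psi_A=-\tr(A^2)\,T(K),
\]
which is false. Hence $\E\|\nabla\psi_A\|_2^2<2T(K)$. The coefficient of $t^2$ in \eqref{eq:torsion} is thus strictly smaller than $-2(m-2)T(K)\le0$. By concavity of the logarithm, $\mathcal L(1/T)>0$.

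\medskip\noindent(iii) Let $C_K$ be the Cheeger set of $K$, with outer normal $n$, and set
\[
M:=\frac1{P(C_K)}\int_{\partial C_K}nn^{\top}d\mathcal H^{m-1},\qquad \ell_A:=\tr(AM).
\]
The matrix $M$ is positive definite with trace $1$, so $\tr M^2<1$. Define $\varepsilon_A=\varepsilon_A(t)$ by
\[
h(\sigma^{-1}K)=h(K)\bigl(1+t\ell_A+t^2\varepsilon_A\bigr).
\]
The competitor $\sigma^{-1}C_K$ shows that $\varepsilon_A$ is bounded above as $t\to0$.

Let $\nu=\nu(t)$ realize the maximum in \eqref{eq:key} for $p=1$. By \eqref{eq:powers}, and since $|\sigma\nu|^{-1}=1-tc+O(t^2)$, this maximum equals
\[
h(K)\Bigl(1+(1-m)t^2-t^2\,\E[\ell_Ac]+t^2\,\E\frac{\varepsilon_A}{|\sigma\nu|}+O(t^3)\Bigr).
\]
By \eqref{eq:cov}, we have $\E[\ell_Ac]=\frac{2m}{m-1}\bigl(M\nu\cdot\nu-\frac1m\bigr)\ge-\frac2{m-1}$. So \eqref{eq:key} yields
\[
\E\frac{\varepsilon_A}{|\sigma\nu|}\ge-\frac1{m-1}+O(t).
\]
The finitely many $\varepsilon_A$ are therefore also bounded below, and $\E\varepsilon_A\ge-\frac1{m-1}+O(t)$. Expanding the logarithm and using \eqref{eq:cov} once more, we conclude that
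\[
\mathcal Lh(K)\ge-\frac1{m-1}-\frac12\E\ell_A^2=-\frac m{m-1}\tr M^2>-\frac m{m-1}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:max}
The ratio $J$ has no local maximizer on $\Ku$.
\end{proposition}

\begin{proof}
Let $\Phi\in\{D,R,P\}$. Since $\widehat P$ is a multiple of $P^{1/(m-1)}$, Proposition~\ref{prop:L} gives $\mathcal L\widehat\Phi\ge m/(m-1)$. It also gives $\mathcal L(1/\widehat\Psi)>-m/(m-1)$ for each $\Psi\in\{V,r,w,h,\lambda_1,T\}$, the case of $V$ being trivial. Hence $\mathcal LJ>0$.

Let $\Phi=V$. If $\Psi\in\{r,T\}$, then $\mathcal LJ>0$ by the same proposition. If $\Psi=\Lambda_p$ with $p\in[1,2]$, we apply Theorem~\ref{thm:linear}.
\end{proof}

\subsection{Local minimizers}

\begin{proposition}\label{prop:min}
The local minimizers of $J$ on $\Ku$ are the bodies with $J=1$. They form a connected set.
\end{proposition}

\begin{proof}
Suppose that $J(K)>1$, so that $K$ is not a ball. Since $J$ is invariant under dilations and translations, it suffices to find convex bodies converging to $K$ on which $J<J(K)$.

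$\bullet$ If $\Psi\in\{h,\Lambda_p,T\}$ or $(\Phi,\Psi)=(P,V)$, they are provided by Lemma~\ref{lem:steiner}.

$\bullet$ If $\Phi\in\{D,R\}$ and $\Psi\in\{V,r,w\}$, take $K^t:=(1-t)K+t\,\widehat\Phi(K)B_1$. Under Minkowski addition, $\widehat\Phi$ is subadditive and $\widehat\Psi$ is superadditive. Hence, for $t\in(0,1]$,
\[
\widehat\Phi(K^t)\le\widehat\Phi(K),\qquad\widehat\Psi(K^t)\ge(1-t)\widehat\Psi(K)+t\,\widehat\Phi(K)>\widehat\Psi(K).
\]

$\bullet$ If $\Phi\in\{P,V\}$ and $\Psi=r$, let $B'$ be a largest ball contained in $K$, and take $K^t:=(1-t)K+tB'$. Then $B'\subset K^t\subsetneq K$, so $r(K^t)=r(K)$ and $\Phi(K^t)<\Phi(K)$.

Finally, $\{J=1\}$ consists of the ball alone, except for the pair $(D,w)$. In that case it consists of the bodies $K$ of constant width, and it contains the paths $[K,B]_t$ joining them to the ball.
\end{proof}

\subsection{Description of the diagrams}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
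By Propositions~\ref{prop:max} and~\ref{prop:min}, Theorem~\ref{thm:criterion} applies to $J$.

\medskip\noindent(i) Prescribing $\Phi$ and $\Psi$ amounts to prescribing $J=x$ and $\widehat\Psi=\rho$. The corresponding set of bodies is the image of the connected set $\{J=x\}\times\R^m$ under the continuous map $(K,y)\mapsto y+\rho K/\widehat\Psi(K)$.

\medskip\noindent(ii) The description of the diagram is assertion (b) of Theorem~\ref{thm:criterion}. The region between two continuous graphs over $[1,+\infty)$ is closed and contractible.

\medskip\noindent(iii) The function $F$ is proper, it has no local maximizer, and its only local minimizer is $B$. Let $1\le x_1<x_2$.

The minimum of $F$ on the closed set $\{J\ge x_1\}$ is attained. A minimizer with $J>x_1$ would be a local minimizer of $F$ different from $B$. So the minimum is attained only on $\{J=x_1\}$, and $f(x_1)<f(x_2)$.

In the same way, the maximum of $F$ on the compact set $\{J\le x_2\}$ cannot be attained where $J<x_2$. Hence $g(x_1)<g(x_2)$. Horizontal convexity follows from (ii) and the monotonicity of $f$ and $g$.
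\end{proof}

\end{document}
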